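# Cold Patches Are Not Flat: Warm-Start Guarantees without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative variational algorithms approach a ground state by deforming the Hamiltonian in steps and starting each optimization from the previous solution. Existing guarantees against barren plateaus for this strategy require an open spectral gap, a high ground-state fidelity, and steps that shrink with the gap. In this work we replace these requirements by a condition on the energy. We prove that the loss variance on a patch is bounded below in terms of how far its mean energy lies under the average of the lowest $N$ levels. For arbitrary Hamiltonians, an initial layer of rotations then gives inverse-polynomial variance even when polynomially many levels cross. If the circuit ends with suitable rotations, it suffices to lie below the infinite-temperature energy, and for lattice models the steps can have constant size. The bound is inverse polynomial for local and electronic-structure Hamiltonians. For a general sum of polynomially many Pauli strings it is inverse quasi-polynomial, and we show that this is optimal.

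## I. Introduction

The Variational Quantum Eigensolver (VQE) searches for a ground state by minimizing the energy of a parametrized circuit [2]. From a random starting point, this search is often stopped by a barren plateau, on which loss differences are exponentially small in the number of qubits [3]. One remedy borrows from adiabatic state preparation: solve a sequence of nearby problems, and initialize each one close to the solution of the last [4].

Puig, Casas, Cervera-Lierta, Holmes and Pérez-Salinas [1] analyzed this strategy for VQE and for Meta-VQE [5]. Their main theorem gives a loss variance of order $\Delta^2r^4$ on a hypercube of half-width $r$ around the previous solution, where $\Delta$ is the spectral gap. It assumes that the previous solution has high fidelity with the ground state. The permitted step, the permitted radius and the bound itself all vanish with $\Delta$. Since training can fail at a level crossing, the authors regard the gap dependence as structural and unlikely to be improved.

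In this work we show that the variance bound does not need the gap. The relevant quantity is the *margin* by which the previous energy lies below the mean of the $N$ lowest levels, where $N$ is determined by the first or last layers of the circuit. The setting of Ref. [1] is the case $N=2$. A full first layer allows $N$ to be any polynomial. Two final layers of single-qubit rotations allow $N$ to be the whole Hilbert-space dimension. In that case no spectral information is needed, and the previous state may even be orthogonal to the ground state.

We complement the bounds with examples that match their rates. We also show that constant infidelity alone does not imply the bound stated in Ref. [1], so that this hypothesis must be changed even for gapped systems. Like the theorem they extend, our results concern the loss variance. They do not assert convergence to the ground state.

## II. Preliminaries

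### A. VQE and Meta-VQE

Let $H(x)=H_0+xH_1$ act on $n$ qubits, with $x$ in a compact interval. Its eigenvalues are $E_0(x)\le E_1(x)\le\cdots$, and $\Delta=E_1-E_0$. We write $\|\cdot\|_s$ for the largest minus the smallest eigenvalue, and set

$$
W=\max_x\|H(x)\|_s,\qquad \bar E_N(x)=\frac1N\sum_{i=0}^{N-1}E_i(x).
$$

In particular, $\bar E_{2^n}=2^{-n}\operatorname{Tr}H$ is the infinite-temperature energy. The *terms* of $H$ are the non-identity Pauli strings that occur in $H_0$ or $H_1$. Their number is $m\ge1$.

We use the circuits of Ref. [1],

$$
U(\boldsymbol\theta,x)=V_Me^{-ig_M(x)\theta_MP_M}\cdots V_1e^{-ig_1(x)\theta_1P_1}.
$$

The $V_j$ are arbitrary fixed unitaries, the $P_j$ are Hermitian with $P_j^2=1$, and the encoding functions $g_j$ have bounded derivatives. For an input state $|\psi\rangle$, the energy is

$$
\ell(\boldsymbol\theta,x)=\langle\psi|U^\dagger(\boldsymbol\theta,x)H(x)U(\boldsymbol\theta,x)|\psi\rangle .
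$$

For VQE all $g_j\equiv1$, and the loss at step $k$ is $\mathcal L_k=\ell(\cdot,x_k)$. For Meta-VQE it is $\mathcal L_k=\frac1k\sum_{i\le k}\ell(\cdot,x_i)$.

### B. Iterative methods and barren plateaus

Let $\boldsymbol\theta^*$ be the output of step $k-1$. Step $k$ starts from $\boldsymbol\theta^*+\boldsymbol\alpha$, with $\boldsymbol\alpha$ uniform on $[-r,r]^M$. We call this hypercube the *patch*. Unless stated otherwise, $\mathbb E$ and $\operatorname{Var}$ refer to this distribution. The patch has a barren plateau if $\operatorname{Var}[\mathcal L_k]$ is exponentially small in $n$.

### C. Input and output layers

A *layer* is a block of consecutive rotations with commuting generators, with $g_j\equiv1$, and with no fixed gates between them. For Meta-VQE the block may also contain data-dependent rotations that repeat these generators. We do not count those as part of the layer. Affine encodings $\theta+\theta'x$ are therefore allowed.

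**Definition 1 (Input layer).** An input layer is a layer that acts directly on $|\psi\rangle$ and whose generators $P_1,\dots,P_q$ make the $2^q$ vectors $P_S|\psi\rangle$ orthonormal, where $P_S=\prod_{j\in S}P_j$.

For $q=1$ this is the condition $\langle\psi|P_1|\psi\rangle=0$ of Ref. [1]. One $R_y$ gate per qubit, acting on $|0^n\rangle$, is an input layer with $q=n$.

**Definition 2 (Output layers).** Output layers are layers generated by Pauli strings that end the circuit, with no other gates between or after them. They *cover* $H$ if every term anticommutes with at least one of their generators.

An $R_x$ layer followed by an $R_z$ layer covers every Hamiltonian. These can be appended to any ansatz at angle zero without changing the prepared state. Fixed Clifford gates among the output layers can be moved in front of them, which only changes the generators to other Pauli strings.

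The *syndrome* of a term in a layer with generators $P_1,\dots,P_q$ is the string $a\in\{0,1\}^q$ with $a_j=1$ exactly when the term anticommutes with $P_j$. A *jump* is an index $j$ with $a_j\ne a_{j-1}$, where $a_0=0$.

## III. Main results

### A. Overview

Iterative warm starts were given variance guarantees for fidelity losses in Ref. [6], and for energy losses in Ref. [1]. Mhiri *et al.* [7] proved a general patch bound around any point with an inverse-polynomial second derivative. To verify that hypothesis near a minimum, they assume a unique gapped ground state and high fidelity. Žunkovič *et al.* [8] proved both variance bounds and convergence of gradient descent along an adiabatic path. They assume a gap, exact or nearly exact representability of the ground states, and a nondegenerate metric. All these ground-state guarantees vanish as the gap closes.

Two other results are closer in spirit to ours. Letcher *et al.* [10] showed that, for a large class of Clifford and Pauli-rotation circuits, different terms contribute independently to the variance over the full landscape. On a small patch the terms can cancel, and we have to control this cancellation. Kulshrestha *et al.* [9] proposed a displaced mean loss as a diagnostic for escaping a plateau, while cautioning that it need not imply useful gradients. We give conditions under which a displaced mean forces a large variance.

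The mechanism is as follows. Shifting an angle by $\pi/2$ inserts its generator into the circuit. Shifts in an input layer produce orthonormal states, which cannot all have low energy. Shifts in an output layer reverse the signs of terms. In both cases, suitable shifted patches have average energy at least $\bar E_N$. The loss is sinusoidal in each angle, so these shifted energies are determined by the loss on the original patch. If that patch is colder than $\bar E_N$, it cannot be flat.

### B. Lower bound on the variance

**Theorem 1 (Variance bound without a gap, Informal).** *Consider iterative VQE with a circuit that satisfies one row of Table I and is otherwise arbitrary. Assume the following.*

1. *The previous step ended with margin $\mu>0$, that is, $\ell(\boldsymbol\theta^*,x_{k-1})\le\bar E_N(x_{k-1})-\mu$.*
2. *The step satisfies $|x_k-x_{k-1}|\le\mu/(2\|H_1\|_s)$.*

*Then, for every radius with $r^2\le\mu/(2MW)$,*

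$$
\operatorname{Var}[\mathcal L_k]\ \ge\ \tfrac19\,C(r)\,\mu^2 .
$$

*An analogous bound holds for Meta-VQE, where no step condition is needed once $k\ge4W/\mu$.*

**Table I.** The level count $N$ and the coefficient $C(r)$.

| Case | Structure | $N$ | $C(r)$ |
|---|---|---|---|
| (a) | Input layer with $q$ generators; any integer $1\le\kappa\le q$ | $\sum_{i=0}^{\kappa}\binom qi$ | $\big[\big(1+\frac{28\kappa}{qr^4}\big)^{\kappa}-1\big]^{-1}$ |
| (b) | One output layer; each term anticommutes with exactly $w\ge1$ of its $q$ generators | $2^n$ | $w^2r^4/(7q)$ |
| (c) | Covering output layers; the expectation of each term depends on at most $w$ of their angles | $2^n$ | $(r^4/7)^w/m$ |
| (d) | $t$ covering output layers; every syndrome has at most $J$ jumps | $2^n$ | $(r^4/28)^{2tJ}/(m+1)^{2t}$ |
| (e) | $t$ covering output layers | $2^n$ | $(r^4/14)^{t\log_2(m+1)}$ |

Appendices B and C contain the formal statements and proofs.

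Case (a) with $q=\kappa=1$ is the setting of Ref. [1]. A state with infidelity $\epsilon^2\le\Delta/(4W)$ has margin at least $\Delta/2-\epsilon^2W\ge\Delta/4$. We thus recover the VQE step size, radius and variance stated there, up to constants.

The restriction on $\epsilon$ is necessary. Example 1 in Appendix D has $\epsilon^2=\Delta/\|H\|_s$, meets the hypotheses of the theorem in the February 2026 version of Ref. [1], and has a constant loss. The proof there assigns the energy $E_1$ to the component orthogonal to the ground state, whose energy can be much higher.

For $q=n$ and $\kappa=1$, case (a) gives $C(r)=nr^4/28$. Moreover, $\bar E_N\ge(E_0+E_D)/2$ whenever $N\ge2D$. Hence, for any $D\le n/2$, an energy error of at most $(E_D-E_0)/4$ gives

$$
\operatorname{Var}[\mathcal L_k]\in\Omega\big(n\,r^4\,(E_D-E_0)^2\big).
$$

This gains a factor $n$ already at $D=1$. For larger $D$ it survives all crossings among the lowest $D$ levels. A constant $\kappa>1$ extends the guarantee to any polynomial $D$, for arbitrary Hamiltonians.

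In cases (b)–(e), the margin can be checked by measuring the energy, since $\bar E_{2^n}$ is the coefficient of the identity in $H$. Case (b) retains the scaling $r^4$. Every Hamiltonian with $m\le2^n$ admits a layer of this kind with fewer than $2m$ rotations, generally nonlocal ones (Proposition 1). Case (e) needs only the standard $R_xR_z$ ending. If $m$, $M$, $W$, $1/\mu$ and $1/r$ are polynomially bounded, it gives

$$
\operatorname{Var}[\mathcal L_k]\ge n^{-O(\log n)},
$$

whatever the weights of the terms and whatever the spectrum.

The margin is automatic when, as in Definition 1 of Ref. [1], the previous VQE step returns a global minimizer. With $t$ covering layers, Proposition 1 allows

$$
\mu=\frac{\max\mathcal L_{k-1}-\min\mathcal L_{k-1}}{(2m)^t}.
$$

For constant $t$ and polynomial $m$, the margin is therefore negligible only when the entire previous landscape is nearly constant.

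We close with the tightness of the bounds, proved in Appendix D. The powers $r^{4\kappa}$, $r^4$ and $r^{4w}$ in cases (a)–(c) cannot be lowered. In case (e) with $t=1$, whenever $m+1$ is a power of two there is an exact ground state around which

$$
\operatorname{Var}[\mathcal L]\le\mu^2\,(4r^4/5)^{\log_2(m+1)}.
$$

This matches Theorem 1 up to a factor polynomial in $m$, at every permitted radius. For $m\ge3$ the Hessian vanishes at the centre of this example, so the curvature criterion of Ref. [7] does not apply there. Finally, without an assumption on the end of the circuit, no comparable bound with $N=2^n$ holds, even for $m=1$.

### C. Iterative training of many-body models

Consider a lattice Hamiltonian with bounded, finite-range interactions, so that $m$, $W$ and $\|H_1\|_s$ are $O(n)$. Let the ansatz have any depth and end with a constant number of geometrically local covering layers. A state whose energy density is a constant below the infinite-temperature value has $\mu\in\Theta(n)$. Case (c) then permits constant steps and $r\in\Theta(M^{-1/2})$, and gives variance $\Omega(nr^{4w})$ with $w$ constant. For an extensive $H_1$, the conditions in Ref. [1] are steps $O(\Delta/n)$ and $r^2\in O(\Delta/(Mn))$.

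The theorem also applies to the models simulated in Ref. [1]. Take their ansatz with its final gates grouped into $R_z$, $R_{xx}$, $R_{yy}$ and $R_{zz}$ layers on a ring of $n\ge3$ qubits. Each term of their XY chain anticommutes with exactly two $ZZ$ generators. Case (b) then gives $\Omega(nr^4)$ for an extensive margin.

Their Ising model contains the long string $Y_1X_2\cdots X_{n-1}Y_n$. The only non-identity string that commutes with all four layers is $Z^{\otimes n}$, so the layers cover the model. All syndromes have $O(1)$ jumps. For an extensive margin, case (d) gives inverse-polynomial variance across the level crossing as well. This supports the explanation in Ref. [1] that the failure observed there comes from a local minimum and not from a plateau.

Electronic-structure Hamiltonians fall under case (d) too. After the Jordan–Wigner transformation, a product of two or four Majorana operators changes Pauli letter at most eight times along the chain, counting from an initial identity. An $R_xR_z$ ending therefore has $t=2$ and $J\le8$.

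## IV. Discussion

We have shown that the variance at a warm start can be certified from the energy alone. The gap can be replaced by the distance to a much higher level, or removed entirely when the circuit has covering output layers. It remains relevant to whether the optimizer follows the ground state, which is the question addressed in Ref. [8].

Some quantitative questions remain. For $t>1$, the upper and lower exponents in case (e) differ by the factor $t$. The exponent in case (d) is large, and we do not claim that it is optimal. It would also be useful to treat parameters that are shared between gates.

## Appendix A: Preliminaries

### 1. Estimates for one angle

Let $\alpha$ be uniform on $[-r,r]$, with $0<r\le\pi/4$. Define

$$
s=\mathbb E\cos2\alpha,\quad \sigma^2=\mathbb E\cos^22\alpha,\quad v=\sigma^2-s^2,\quad \beta=\frac{s^2}{v},\quad \rho=\frac s\sigma,\quad \gamma=1-\rho .
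$$

For $0\le2\sqrt u\le\pi/2$ we have

$$
\frac{d}{du}\cos(2\sqrt u)=-2\,\frac{\sin(2\sqrt u)}{2\sqrt u}\le-\frac4\pi. \tag{A1}
$$

Also $\operatorname{Var}[\alpha^2]=4r^4/45$. The identity $\operatorname{Var}X=\frac12\mathbb E(X-X')^2$, with $X'$ an independent copy, then gives $v\ge\frac{16}{\pi^2}\frac{4r^4}{45}\ge r^4/7$. Since $\sigma\le1$ and $s\ge2/\pi$,

$$
1+\beta=\frac{\sigma^2}{v}\le\frac7{r^4},\qquad \gamma\ge\frac{1-\rho^2}{2}\ge\frac{r^4}{14},\qquad \frac12<\rho<1. \tag{A2}
$$

### 2. Shifted patches

We regard losses as functions of $\boldsymbol\alpha\in\mathbb R^M$, with inner product $\langle F,G\rangle=\mathbb E[FG]$ and the corresponding norm. Let $\mathcal P$ be a set of indices with $g_j\equiv1$. In each variable $\alpha_j$ with $j\in\mathcal P$, a loss is a combination of $1$, $\cos2\alpha_j$ and $\sin2\alpha_j$.

Let $\tau_j$ be the substitution $\alpha_j\mapsto\alpha_j+\pi/2$, and put $\tau_S=\prod_{j\in S}\tau_j$. For a loss $\mathcal L$ and $T\subseteq\mathcal P$, define

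$$
\chi_T=\prod_{j\in T}(\cos2\alpha_j-s),\qquad b_T=v^{-|T|}\langle\mathcal L,\chi_T\rangle .
$$

These are coefficients in the usual orthogonal decomposition on a product space [11].

**Lemma 1.** *Let $S$ be a random subset of $\mathcal P$, independent of $\boldsymbol\alpha$, and put $\pi_T=\Pr[T\subseteq S]$. Then*

$$
\big(\mathbb E_S\,\mathbb E[\tau_S\mathcal L]-\mathbb E\mathcal L\big)^2\le\operatorname{Var}[\mathcal L]\sum_{T\ne\emptyset,\ b_T\ne0}\pi_T^2\,(4\beta)^{|T|}.
$$

*Proof.* The $\chi_T$ are orthogonal, with $\|\chi_T\|^2=v^{|T|}$. Bessel's inequality gives $\operatorname{Var}[\mathcal L]\ge\sum_{T\ne\emptyset}b_T^2v^{|T|}$.

Average $\mathcal L$ over the angles outside $\mathcal P$. Expand the result in products of the orthogonal functions $1$, $\cos2\alpha_j-s$ and $\sin2\alpha_j$. The coefficient of $\chi_T$ is $b_T$. Before the shift $\tau_j$, these three functions have means $1,0,0$. After it, they have means $1,-2s,0$. Hence $\mathbb E[\tau_S\mathcal L]=\sum_{T\subseteq S}(-2s)^{|T|}b_T$, and

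$$
\mathbb E_S\,\mathbb E[\tau_S\mathcal L]-\mathbb E\mathcal L=\sum_{T\ne\emptyset}\pi_T(-2s)^{|T|}b_T .
$$

The claim follows by the Cauchy–Schwarz inequality. ∎

### 3. Cancellation among few syndromes

The next lemma is an $L^2$ relative of the reverse Bonami–Beckner inequalities for sparse functions that arise in population recovery [12–14]. We use it only as a tool and prove it in full.

**Lemma 2.** *Let $\frac12\le\rho<1$, and let $A\subseteq\{0,1\}^q$ be nonempty. For vectors $(f_a)_{a\in A}$ in a real inner-product space,*

$$
K(f):=\sum_{a,b\in A}\rho^{d(a,b)}\langle f_a,f_b\rangle\ \ge\ (1-\rho)^{\log_2|A|}\sum_{a\in A}\|f_a\|^2,
$$

*where $d$ is the Hamming distance.*

*Proof.* Put $\gamma=1-\rho$ and $p=\log_2(1/\gamma)\ge1$. Give families of vectors the direct-sum inner product. The claim is then $K(f)\ge|A|^{-p}\|f\|^2$. We use induction on $q$; the case $q=0$ is an equality.

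Split $A$ according to its last bit into $A_0,A_1\subseteq\{0,1\}^{q-1}$. If either is empty, the induction hypothesis applies directly. Otherwise let $f^0,f^1$ be the two subfamilies, extended by zero. Expanding both sides shows that

$$
K(f)=\rho K(f^0+f^1)+\gamma K(f^0)+\gamma K(f^1).
$$

Apply the induction hypothesis to all three terms, using $|A_0\cup A_1|\le|A|$. With $y=|A_1|/|A_0|$, this gives

$$
|A|^pK(f)-\|f\|^2\ge2\rho\langle f^0,f^1\rangle+\gamma\big[(1+y)^p-1\big]\|f^0\|^2+\gamma\big[(1+1/y)^p-1\big]\|f^1\|^2. \tag{A3}
$$

The product of the two square brackets is

$$
p^2\int_0^1(1+uy)^{p-1}du\int_0^1(1+u/y)^{p-1}du\ \ge\ \Big(p\int_0^1(1+u)^{p-1}du\Big)^2=(2^p-1)^2=\frac{\rho^2}{\gamma^2}.
$$

Here we used Cauchy–Schwarz and $(1+uy)(1+u/y)\ge(1+u)^2$. The last two terms of (A3) therefore sum to at least $2\rho\|f^0\|\|f^1\|$, and its right-hand side is nonnegative. ∎

Fix $q$ angles, labelled $\alpha_1,\dots,\alpha_q$. A function has *type* $a\in\{0,1\}^q$ if two conditions hold. It is independent of $\alpha_j$ when $a_j=0$. When $a_j=1$, it is a combination of $\cos2\alpha_j$ and $\sin2\alpha_j$, with coefficients depending on the other angles.

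**Lemma 3.** *Let $F=\sum_{a\in A}F_a$, where $0\in A$ and $F_a$ has type $a$. Then*

$$
\|F\|^2\ge\gamma^{\log_2|A|}\|F_0\|^2. \tag{A4}
$$

*If every $a\in A$ has at most $J$ jumps, then also*

$$
\|F\|^2\ge|A|^{-2}(\gamma/2)^{2J}\|F_0\|^2. \tag{A5}
$$

*Proof.* Set $f_a=F_a\prod_{j:a_j=0}\sigma^{-1}\cos2\alpha_j$. We compare $\langle F_a,F_b\rangle$ with $\langle f_a,f_b\rangle$ by expanding in products and integrating one angle at a time. A coordinate with $a_j=b_j$ contributes equally to both. At a coordinate with $a_j\ne b_j$, only the cosine component survives. It contributes $s$ to the first inner product and $\sigma$ to the second. Thus

$$
\langle F_a,F_b\rangle=\rho^{d(a,b)}\langle f_a,f_b\rangle,
$$

and Lemma 2 gives (A4).

For (A5), write a function in the span of the types as $G=G'+G''$, where $G'$ is independent of $\alpha_j$ and $G''$ is sinusoidal in it. The same computation gives $|\langle G',G''\rangle|\le\rho\|G'\|\|G''\|$. Since $\tau_jG=G'-G''$, the operator norm on this span satisfies $\|\tau_j\|^2\le(1+\rho)/(1-\rho)$.

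With $\tau_0=1$, the operator $\Pi_j=(1-\tau_{j-1}\tau_j)/2$ therefore has norm at most $1/\gamma$. It fixes $F_a$ if $j$ is a jump of $a$, and annihilates $F_a$ otherwise. Only $a=0$ has no jumps. Inclusion–exclusion, used here as in Ref. [14], gives

$$
F_0=\prod_j(1-\Pi_j)F=\sum_T(-1)^{|T|}\Big(\prod_{j\in T}\Pi_j\Big)F .
$$

A summand vanishes unless $T$ lies in the jump set of some $a\in A$. Hence $\|F_0\|\le|A|(1+1/\gamma)^J\|F\|\le|A|(2/\gamma)^J\|F\|$. ∎

## Appendix B: Lower bound on the variance for VQE

### 1. The bound on a single patch

We state this bound for an average of energies, so that it also applies to Meta-VQE.

**Theorem 2.** *For any points $y_1,\dots,y_h$ of the path, let $\mathcal L=\frac1h\sum_i\ell(\cdot,y_i)$ and $\bar E=\frac1h\sum_i\bar E_N(y_i)$. In each case of Table I, for every centre $\boldsymbol\theta^*$ and every $0<r\le\pi/4$,*

$$
\operatorname{Var}[\mathcal L]\ \ge\ C(r)\,\max\{\bar E-\mathbb E\mathcal L,\,0\}^2 .
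$$

*Proof.* **Case (a).** Let $S$ be uniform among the $N$ subsets of the input layer with $|S|\le\kappa$. Since the generators commute, $\tau_S$ has the effect of replacing $|\psi\rangle$ by $P_S|\psi\rangle$. These $N$ states are orthonormal, and so are their images under the circuit.

Fan's principle [15] states that the energies of $N$ orthonormal vectors sum to at least $E_0+\dots+E_{N-1}$. Hence $\mathbb E_S\,\tau_S\mathcal L\ge\bar E$ at every point.

For $|T|=i\le\kappa$, conditioning on $|S|$ shows that $\pi_T\le(\kappa/q)^i$. Also $\sum_{|T|=i}\pi_T=\mathbb E_S\binom{|S|}{i}\le\binom\kappa i$. Therefore

$$
\sum_{T\ne\emptyset}\pi_T^2(4\beta)^{|T|}\le\Big(1+\frac{4\beta\kappa}{q}\Big)^\kappa-1 .
$$

Lemma 1 and (A2) give the claim.

**Setup for cases (b)–(e).** Write $\mathcal L=\bar E+\sum_Q\mathcal L_Q$, where $\mathcal L_Q$ is the contribution of the term $Q$, averaged over the $y_i$. Number the output layers $1,\dots,t$ backwards from the end of the circuit. Let $\mathcal Q_l$ be the set of terms that commute with all generators of layers $1,\dots,l$. Then $\mathcal Q_0$ contains all terms, and covering means that $\mathcal Q_t=\emptyset$.

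If $Q\in\mathcal Q_{l-1}$, layers $1,\dots,l-1$ cancel in $U^\dagger QU$. Any rotation of layer $l$ can then be commuted next to $Q$. It leaves $Q$ unchanged if its generator $P_j$ commutes with $Q$. Otherwise it replaces $Q$ by $\cos(2\theta_j)Q+i\sin(2\theta_j)P_jQ$. This proves the following fact.

$(\ast)$ For $Q\in\mathcal Q_{l-1}$, the function $\mathcal L_Q$ has type $a$ in the angles of layer $l$, where $a$ is the syndrome of $Q$ in that layer. In particular, $\tau_j\mathcal L_Q=(-1)^{a_j}\mathcal L_Q$.

**Case (b).** Let $S$ be a uniformly random singleton in the output layer. By $(\ast)$,

$$
\mathbb E_S\,\tau_S\mathcal L-\mathcal L=\frac{2w}{q}(\bar E-\mathcal L).
$$

The sum in Lemma 1 is at most $4\beta/q$. So $\operatorname{Var}[\mathcal L]\ge w^2(\bar E-\mathbb E\mathcal L)^2/(q\beta)$, and (A2) applies.

**Case (c).** Let $S$ be a uniformly random subset of all angles of the output layers. Then $\mathbb E_S\tau_S=\prod_j(1+\tau_j)/2$. By covering and $(\ast)$, each $\mathcal L_Q$ is negated by some $\tau_j$. Hence $\mathbb E_S\,\tau_S\mathcal L=\bar E$.

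If $\mathcal L_Q$ is independent of an angle in $T$, it is orthogonal to $\chi_T$. Every nonempty $T$ with $b_T\neq0$ therefore lies in one of $m$ sets of size at most $w$. Since $\pi_T=2^{-|T|}$, the sum in Lemma 1 is at most $m(1+\beta)^w\le m(7/r^4)^w$.

**Cases (d) and (e).** Define

$$
F^{(l)}=\bar E-\mathbb E\mathcal L+\sum_{Q\in\mathcal Q_l}\mathcal L_Q .
$$

Then $\|F^{(0)}\|^2=\operatorname{Var}[\mathcal L]$, while $F^{(t)}$ is the constant $\bar E-\mathbb E\mathcal L$.

Group the summands of $F^{(l-1)}$ by their syndrome in layer $l$, assigning the constant to syndrome $0$. By $(\ast)$, this is a decomposition into at most $m+1$ types. Its component of type $0$ is $F^{(l)}$. Apply Lemma 3 successively for $l=1,\dots,t$, with $\gamma\ge r^4/14$. Inequality (A5) gives case (d), and (A4) gives case (e). ∎

### 2. The iterative guarantee

**Theorem 3.** *Consider VQE in any case of Table I. Suppose that $\mu>0$ and*

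$$
\ell(\boldsymbol\theta^*,x_{k-1})\le\bar E_N(x_{k-1})-\mu,\qquad |x_k-x_{k-1}|\,\|H_1\|_s\le\frac\mu2,\qquad 0<r^2\le\frac{\mu}{2MW}.
$$

*Then $\operatorname{Var}[\mathcal L_k]\ge C(r)\mu^2/9$.*

*Proof.* Since $\mu\le W$, we have $r\le1/\sqrt2<\pi/4$.

Put $\delta=x_k-x_{k-1}$. By the min–max principle, adding $\delta H_1$ moves every ordered eigenvalue by an amount between the extreme eigenvalues of $\delta H_1$. The same holds for the energy of a fixed state. The margin therefore changes by at most $|\delta|\|H_1\|_s$, and is at least $\mu/2$ at $x_k$.

Next we bound the patch mean, using the gate-by-gate averaging of Ref. [1]. We allow general encodings for later use, and put $\hat g=\max\{1,\sup_{j,x}|g_j(x)|\}$. Averaging over $\alpha_j$ inserts the channel $\varrho\mapsto(1-p_j)\varrho+p_jP_j\varrho P_j$, where

$$
p_j=\mathbb E\sin^2(g_j(x)\alpha_j)\le\hat g^2r^2/3 .
$$

The averaged state is thus a mixture in which the state at $\boldsymbol\theta^*$ has weight at least $1-M\hat g^2r^2/3$. It follows that

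$$
\mathbb E\,\ell(\boldsymbol\theta^*+\boldsymbol\alpha,x)\le\ell(\boldsymbol\theta^*,x)+M\hat g^2r^2W/3. \tag{B1}
$$

Here $\hat g=1$, so the last term is at most $\mu/6$. Hence $\bar E_N(x_k)-\mathbb E\mathcal L_k\ge\mu/3$, and Theorem 2 applies. ∎

### 3. Meeting the hypotheses

**Proposition 1.**

*(i) If $m\le2^n$, there is a layer as in case (b) with $q<2m$ and $w^2\ge q$.*

*(ii) A VQE loss with $t$ covering output layers satisfies*

$$
\bar E_{2^n}-\min\mathcal L\ge(\max\mathcal L-\min\mathcal L)/(2m)^t,
$$

*where the extrema are taken over all parameters.*

*Proof.* Consider a commuting group of Pauli strings, modulo phases, and at most $m$ terms, each of which anticommutes with some group element. Each term then anticommutes with exactly half of the group. Some element therefore anticommutes with at least half of the terms. Repeating this on the remaining terms, we select at most $\lfloor\log_2m\rfloor+1$ elements such that every term anticommutes with one of them.

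(i) The non-identity Pauli strings can be partitioned into $2^n+1$ maximal commuting classes [16]. One class contains no term. By maximality, every term anticommutes with some member of that class. Apply the selection to it. The selected elements generate a group of size $2w\le2m$, and each term anticommutes with exactly $w$ of its elements. Take its $q=2w-1\le w^2$ non-identity elements as generators.

(ii) For each $l$, apply the selection to the terms in $\mathcal Q_{l-1}\setminus\mathcal Q_l$ and the group generated by layer $l$. Each selected element is, up to phase, a product $P_S$ of generators of that layer. By $(\ast)$, the product of all the corresponding operators $(1+\tau_S)/2$ maps $\mathcal L$ to the constant $\bar E_{2^n}$. This product is a uniform average of at most $(2m)^t$ shifts, counted with multiplicity, and one of them is the identity. Evaluate it at a maximizer of $\mathcal L$, and bound the other values below by $\min\mathcal L$. ∎

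## Appendix C: Lower bound on the variance for Meta-VQE

Let $\hat g$ be as in (B1), and define

$$
\Lambda=\|H_1\|_s+W\sum_j|\theta_j^*|\sup_x|g_j'(x)| .
$$

**Theorem 4.** *Let $k\ge2$ and $\mu>0$. Suppose that $\ell(\boldsymbol\theta^*,x_i)\le\bar E_N(x_i)-\mu$ for all $i<k$, and that $0<r^2\le\mu/(2\hat g^2MW)$.*

*(i) In any case of Table I, $\operatorname{Var}[\mathcal L_k]\ge C(r)\mu^2/9$, provided that either $|x_k-x_{k-1}|\Lambda\le k\mu/2$ or $k\ge4W/\mu$.*

*(ii) Alternatively, allow every rotation to depend on $x$. Take $N=2$, and assume $\langle\psi|P_1|\psi\rangle=0$, $|g_1(x_i)|\ge g_{\min}>0$ for $i\le k$, and $|x_k-x_{k-1}|\Lambda\le\mu/2$. Then $\operatorname{Var}[\mathcal L_k]\ge g_{\min}^4r^4\mu^2/63$.*

*Proof.* Note that $\hat gr\le1/\sqrt2<\pi/4$. Put $d_i=\bar E_N(x_i)-\ell(\boldsymbol\theta^*,x_i)$ and $\delta=x_k-x_{k-1}$.

As in Theorem 3, changing the Hamiltonian at a fixed state lowers the margin by at most $|\delta|\|H_1\|_s$. As a function of a single gate angle, the expectation $e(\phi)$ of $H(x_k)$ obeys $e'(\phi)=e(\phi+\pi/4)-e(\phi-\pi/4)$, so $|e'|\le W$. The chain rule now gives

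$$
d_k\ge\mu-|\delta|\Lambda .
$$

In all cases we also have $d_k\ge-W$.

(i) Under the first alternative, the mean of the $d_i$ is at least $\mu-|\delta|\Lambda/k\ge\mu/2$. Under the second, it is at least $\mu-(\mu+W)/k\ge\mu/2$. By (B1), averaging over the patch costs at most $\mu/6$. Theorem 2 completes the proof.

(ii) Now every $d_i\ge\mu/2$. By (B1), the patch mean of $\ell(\cdot,x_i)$ is at most $\bar E_2(x_i)-\mu/3$. Fix $i$, put $g=g_1(x_i)$, and write

$$
\mathbb E[\ell(\cdot,x_i)\mid\alpha_1]=u_0+u_1\cos(2g\alpha_1)+u_2\sin(2g\alpha_1).
$$

Shifting the first gate angle by $\pi/2$ shows that $u_0$ is an average of the energies for the two orthogonal inputs $|\psi\rangle$ and $P_1|\psi\rangle$. Fan's principle gives $u_0\ge\bar E_2(x_i)$. Since $0<\mathbb E\cos(2g\alpha_1)\le1$, it follows that $u_1\le-\mu/3$.

The sine is uncorrelated with $\alpha_1^2$. By (A1) and the identity $\operatorname{Cov}(X,Y)=\frac12\mathbb E[(X-X')(Y-Y')]$, with $(X',Y')$ an independent copy,

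$$
\operatorname{Cov}\big(\ell(\cdot,x_i),\alpha_1^2\big)\ge\frac{4g_{\min}^2}{\pi}\,\frac\mu3\,\operatorname{Var}[\alpha_1^2].
$$

Averaging over $i$ and applying Cauchy–Schwarz yields

$$
\operatorname{Var}[\mathcal L_k]\ge\frac{16g_{\min}^4}{\pi^2}\,\frac{\mu^2}{9}\,\frac{4r^4}{45}\ge\frac{g_{\min}^4r^4\mu^2}{63}. \qquad ∎
$$

## Appendix D: Sharpness of the bounds and hypotheses

In all examples $|\psi\rangle=|0^n\rangle$ and $\boldsymbol\theta^*=0$. To obtain a path, take $H(x)=(1+x)H$ for small $x\ge0$.

**Example 1 (Constant infidelity is not sufficient).** Let $n\ge2$ and $0<\epsilon<1$. Let $\Pi$ project onto the span of $|0^n\rangle$ and $|1^n\rangle$, and set

$$
|e\rangle=\epsilon|0^n\rangle+\sqrt{1-\epsilon^2}\,|1^n\rangle,\qquad H=\epsilon^2(1-\Pi)+|e\rangle\langle e|,\qquad U=\prod_{j=1}^{n-1}e^{-i\theta_jY_j}.
$$

The ground state is $\sqrt{1-\epsilon^2}\,|0^n\rangle-\epsilon|1^n\rangle$, with $\Delta=\epsilon^2$ and $\|H\|_s=1$. The centre has fidelity $1-\epsilon^2$, and $\langle\psi|Y_1|\psi\rangle=0$.

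Every state $|\phi\rangle$ that the circuit prepares is orthogonal to $|1^n\rangle$. Its energy is therefore

$$
\epsilon^2\big(1-|\langle0^n|\phi\rangle|^2\big)+\epsilon^2|\langle0^n|\phi\rangle|^2=\epsilon^2 .
$$

Thus $\boldsymbol\theta^*$ is a global minimizer, and the variance is zero for every radius and every step.

In the remaining examples, $U_Y=\prod_{j=1}^ne^{-i\theta_jY_j}$. Measuring $U_Y|0^n\rangle$ gives independent bits, which equal $1$ with probabilities $\sin^2\alpha_j\le r^2$.

**Example 2 (Cases (b), (c) and (e)).** Divide the qubits into $\nu$ blocks of size $w$. Take $U=U_Y$ and

$$
H=\sum_{\text{blocks }B}\ \prod_{j\in B}\frac{1-Z_j}{2}.
$$

There are $m=\nu(2^w-1)$ terms, and the single layer covers them. The centre prepares an exact ground state, with margin $\mu=\nu2^{-w}$. The loss is $\sum_B\prod_{j\in B}\sin^2\alpha_j$. Independence and $\mathbb E\alpha_j^4=r^4/5$ give

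$$
\operatorname{Var}[\mathcal L]\le\nu\Big(\frac{r^4}{5}\Big)^w=\frac{\mu^2}{\nu}\Big(\frac{4r^4}{5}\Big)^w\le\frac{\mu^2}{m}\Big(\frac{8r^4}{5}\Big)^w .
$$

This matches case (c) up to a factor depending only on $w$. For $w=1$ it also matches case (b). For $\nu=1$ we have $w=\log_2(m+1)$, and the middle expression matches case (e) of Theorem 3 within a factor $9(m+1)^{7/2}$. The Hessian at the centre is zero when $w\ge2$.

**Example 3 (Case (a)).** Take $U=U_Y$ and $q=n\ge2\kappa$. Let $H$ project onto the strings of Hamming weight at least $\kappa$. The centre prepares a ground state with margin $\binom n\kappa/N\ge1/(\kappa+1)$. A union bound gives $0\le\mathcal L\le(nr^2)^\kappa$ on the patch, so $\operatorname{Var}[\mathcal L]\le n^{2\kappa}r^{4\kappa}$. The coefficient in case (a) has the same order $r^{4\kappa}$ as $r\to0$.

**Example 4 (An output assumption is needed for $N=2^n$).** Let $n$ be odd. Since majority is a balanced function, there is a permutation $V$ of the computational basis whose first output bit is the majority of the input bits. Take $U=VU_Y$ and $H=-Z_1$.

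The centre prepares a ground state with margin $1$ below $\bar E_{2^n}=0$. For $r\le1$, the majority equals $1$ with probability at most $2^nr^n$ everywhere on the patch. Hence $\operatorname{Var}[\mathcal L]\le4(2r)^{2n}$, which is exponentially small for all $r\le1/4$.
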